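# A Short Proof of Weak Convergence for the Inertial Forward-Backward Algorithm with Moving Point Projection

Claude

*Autonomous unpublished manuscript*

**Abstract** Ungchittrakool, Plubtieng, Tansee and Thammasiri proved that, under conditions on its parameters, their inertial forward-backward algorithm with moving point projection converges weakly to a zero of $U+V$. Here $U$ is $\alpha$-inverse strongly monotone, $V$ is maximally monotone on a real Hilbert space, and a zero is assumed to exist. We give a short proof based on a single inequality between two forward-backward steps. Applied at a solution, the inequality shows that the algorithm is well-defined. Applied at a weak cluster point, it shows that this point is a solution. No demiclosedness principle, reduction to a fixed step size, or maximality of $U+V$ is needed. The proof covers the full theorem. With the other hypotheses unchanged, it also allows arbitrary bounded inertial parameters and step sizes up to and including $2\alpha$.

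**MSC:** 47H05, 47H09, 47J25, 90C25

**Keywords:** Inclusion problem; forward-backward algorithm; inertial method; metric projection; weak convergence

## 1. Introduction

In what follows, $H$ is a real Hilbert space with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$, $I$ is its identity mapping, and $\mathbb N=\{1,2,\dots\}$. Given $U:H\to H$ and $V:H\to 2^H$, we consider the inclusion problem

$$\text{find}\quad z^*\in H\quad\text{such that}\quad 0\in Uz^*+Vz^*, \tag{1.1}$$

and write $S:=(U+V)^{-1}(0)$ for its solution set. We use the usual terminology:

1. $U$ is *$\alpha$-inverse strongly monotone*, where $\alpha>0$, if $\langle Ux-Uy,x-y\rangle\ge\alpha\|Ux-Uy\|^2$ for all $x,y\in H$;
2. $V$ is *monotone* if $\langle u-v,x-y\rangle\ge0$ whenever $u\in Vx$ and $v\in Vy$;
3. $V$ is *maximally monotone* if it is monotone and has no proper monotone extension.

Throughout, $U$ is $\alpha$-inverse strongly monotone and $V$ is maximally monotone. By Minty's theorem [1], the resolvent $J_r^V=(I+rV)^{-1}$ is single-valued and defined on all of $H$ for each $r>0$. Hence so is the forward-backward mapping

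$$\Gamma_r:=J_r^V(I-rU).$$

The classical splitting method for (1.1) is the iteration $x_{n+1}=\Gamma_{r_n}x_n$; see Lions and Mercier [2] and Passty [3]. Following the inertial proximal method of Alvarez and Attouch [4], Lorenz and Pock [5] studied

$$y_n=x_n+\theta_n(x_n-x_{n-1}),\qquad x_{n+1}=\Gamma_{r_n}y_n. \tag{1.2}$$

In 2019, Khan, Suantai and Cholamjiak [6] combined a relaxed form of (1.2) with projections of the initial point onto a decreasing sequence of convex sets, and obtained strong convergence.

In 2026, Ungchittrakool, Plubtieng, Tansee and Thammasiri [7] proposed to project the current point instead:

$$z_n=\alpha_nx_n+(1-\alpha_n)\Gamma_{r_n}y_n,\qquad x_{n+1}=P_{C_{n+1}}x_n, \tag{1.3}$$

with $y_n$ as in (1.2) and $C_{n+1}$ as in (3.1) below. Their main result [7, Theorem 3.2] says that $\{x_n\}$ converges weakly to a point of $S$ if $S\neq\emptyset$ and

$$\begin{gathered}0\le\theta_n\le\theta<1,\qquad 0\le\alpha_n\le1,\qquad \limsup_{n\to\infty}\alpha_n<1,\\ 0<r_n<2\alpha,\qquad 0<\liminf_{n\to\infty}r_n\le\limsup_{n\to\infty}r_n<2\alpha.\end{gathered} \tag{1.4}$$

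Theirs is the only earlier proof of this theorem that we know. Once $x_{n+1}-x_n\to0$ has been established, it uses a refined nonexpansiveness estimate to show that $\{Uy_n\}$ converges and that $y_n-\Gamma_{r_n}y_n\to0$. It then passes to a fixed step size by a comparison lemma (see [8]), and concludes with Browder's demiclosedness principle and Opial's lemma [9].

The scheme (1.3) also belongs to the family of methods that project onto half-spaces containing $S$; see Bauschke and Combettes [10] and the survey [11]. The closest analyses are those of Bùi and Combettes [12] and Giselsson [13]. In particular, [12, Remark 4.4(ii)] observes, for a different choice of half-spaces, that any bounded inertial parameters are admissible. Both papers identify weak cluster points through the weak-strong sequential closedness of a maximally monotone graph. For (1.1), this route also uses the theorem that $U+V$ is maximally monotone; see [13, Proposition 6].

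Our purpose is to prove the theorem of [7] without either set of tools. We compare two forward-backward steps, taken at different points and with different step sizes (Lemma 2.1). The resulting inequality has a three-line proof. It gives $S\subseteq C_{n+1}$, which the earlier approaches also need, and it identifies the weak cluster points, for which they invoke further theorems.

The underlying estimate for $U$ is due to Monteiro and Svaiter [14, Lemma 2.8]. The case of Lemma 2.1 in which one point is a solution is contained in [13, Theorem 1(iii)]; see also [14, Lemma 5.1]. Testing a weak limit against its own image is a form of Minty's monotonicity argument. The contribution here is the resulting short proof and the wider parameter range it gives for (1.3).

## 2. Preliminaries

Strong and weak convergence are written $\to$ and $\rightharpoonup$. Apart from the existence of the resolvent, which is needed to state the algorithm, we use only the following basic facts about Hilbert spaces (see [15]).

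**(F1)** If $C\subseteq H$ is nonempty, closed and convex, then each $x\in H$ has a unique nearest point $P_Cx$ in $C$, and $\langle x-P_Cx,\,p-P_Cx\rangle\le0$ for all $p\in C$. Expanding $\|x-p\|^2$ therefore gives
$$\|P_Cx-p\|^2+\|P_Cx-x\|^2\le\|x-p\|^2\qquad(p\in C).$$

**(F2)** Every bounded sequence has a weakly convergent subsequence, whose limit is called a *weak cluster point*. Consequently, a bounded sequence with only one weak cluster point converges weakly.

**(F3)** If $u_n\to u$ and $v_n\rightharpoonup v$, then $\langle u_n,v_n\rangle\to\langle u,v\rangle$.

By the definition of the resolvent,

$$w=\Gamma_rx\iff \frac{x-w}{r}-Ux\in Vw. \tag{2.1}$$

Taking $w=x$ shows that $\Gamma_rx=x$ if and only if $x\in S$.

**Lemma 2.1.** *Let $x,q\in H$ and $r,s>0$, and put $a=x-\Gamma_rx$ and $b=q-\Gamma_sq$. Then*

$$\Big\langle \frac ar-\frac bs,\ \Gamma_rx-\Gamma_sq\Big\rangle\ \ge\ -\frac{\|a-b\|^2}{4\alpha}. \tag{2.2}$$

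*Proof.* Put $g=Ux-Uq$. By (2.1) and the monotonicity of $V$, the left-hand side of (2.2) is at least

$$\langle g,\Gamma_rx-\Gamma_sq\rangle=\langle g,x-q\rangle-\langle g,a-b\rangle\ge\alpha\|g\|^2-\langle g,a-b\rangle\ge-\frac{\|a-b\|^2}{4\alpha}.$$

The last step is the inequality $\|2\alpha g-(a-b)\|^2\ge0$. ∎

## 3. Main results

Conditions (1.4) imply conditions (1)–(3) below, so the following statement contains [7, Theorem 3.2].

**Theorem 3.1.** *Let $H$ be a real Hilbert space, let $U:H\to H$ be $\alpha$-inverse strongly monotone, and let $V:H\to2^H$ be maximally monotone, with $S=(U+V)^{-1}(0)\ne\emptyset$. Starting from any $x_0,x_1\in H$, define for $n\in\mathbb N$*

$$\begin{cases} y_n=x_n+\theta_n(x_n-x_{n-1}),\\ z_n=\alpha_nx_n+(1-\alpha_n)J_{r_n}^V(I-r_nU)y_n,\\ C_{n+1}=\left\{z\in H\ \middle|\ \begin{aligned}\|z_n-z\|^2\le{}&\|x_n-z\|^2+(1-\alpha_n)\theta_n^2\|x_n-x_{n-1}\|^2\\&+2\theta_n(1-\alpha_n)\langle x_n-z,x_n-x_{n-1}\rangle\end{aligned}\right\},\\ x_{n+1}=P_{C_{n+1}}x_n.\end{cases} \tag{3.1}$$

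*Suppose that*

1. *$\{\theta_n\}$ is a bounded real sequence;*
2. *$0\le\alpha_n\le1$ for all $n$, and $\limsup_{n\to\infty}\alpha_n<1$;*
3. *$0<r_n\le2\alpha$ for all $n$, and $\liminf_{n\to\infty}r_n>0$.*

*Then $\{x_n\}$ is well-defined and converges weakly to a point of $S$.*

We prepare the proof with two lemmas, both under the hypotheses of the theorem. Write

$$w_n:=\Gamma_{r_n}y_n,\qquad a_n:=y_n-w_n.$$

Expanding $\|y_n-z\|^2=\|(x_n-z)+\theta_n(x_n-x_{n-1})\|^2$ shows that $z\in C_{n+1}$ if and only if

$$\|z_n-z\|^2\le\alpha_n\|x_n-z\|^2+(1-\alpha_n)\|y_n-z\|^2. \tag{3.2}$$

**Lemma 3.2.** *The sequence $\{x_n\}$ is well-defined, and $S\subseteq C_{n+1}$ for every $n\in\mathbb N$.*

*Proof.* Suppose that $x_{n-1}$ and $x_n$ have been constructed, and let $p\in S$. Apply Lemma 2.1 with $x=y_n$, $q=p$ and $r=s=r_n$. Since $b=0$, we get

$$\|y_n-p\|^2-\|w_n-p\|^2=\|a_n\|^2+2\langle a_n,w_n-p\rangle\ge\Big(1-\frac{r_n}{2\alpha}\Big)\|a_n\|^2\ge0.$$

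As $z_n=\alpha_nx_n+(1-\alpha_n)w_n$, the convexity of $\|\cdot\|^2$ now gives (3.2) for $z=p$. Thus $\emptyset\ne S\subseteq C_{n+1}$. The terms $\|z\|^2$ cancel in (3.2), leaving a continuous affine inequality in $z$. Hence $C_{n+1}$ is closed and convex, and $x_{n+1}$ exists by (F1). ∎

**Lemma 3.3.** *The sequence $\{\|x_n-p\|\}$ converges for every $p\in S$. Moreover, $y_n-x_n\to0$ and $w_n-x_n\to0$.*

*Proof.* For $p\in S$, Lemma 3.2 and (F1) give

$$\|x_{n+1}-p\|^2+\|x_{n+1}-x_n\|^2\le\|x_n-p\|^2\qquad(n\in\mathbb N).$$

So $\|x_n-p\|$ decreases to a limit, and $x_{n+1}-x_n\to0$. Condition (1) then gives $y_n-x_n\to0$.

Now take $z=x_{n+1}\in C_{n+1}$ in (3.2). The right-hand side tends to $0$, so $z_n-x_{n+1}\to0$. Therefore

$$(1-\alpha_n)(w_n-x_n)=z_n-x_n\to0, \tag{3.3}$$

and condition (2) gives $w_n-x_n\to0$. ∎

**Proof of Theorem 3.1.** By Lemma 3.3, $\{x_n\}$ is bounded and $a_n\to0$. By condition (3), also $a_n/r_n\to0$.

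Let $x_{n_k}\rightharpoonup q$, and put $b=q-\Gamma_\alpha q$. Lemma 2.1 with $x=y_n$, $r=r_n$ and $s=\alpha$ reads

$$\Big\langle\frac{a_n}{r_n}-\frac b\alpha,\ w_n-\Gamma_\alpha q\Big\rangle\ge-\frac{\|a_n-b\|^2}{4\alpha}. \tag{3.4}$$

Since $w_n-x_n\to0$, we have $w_{n_k}-\Gamma_\alpha q\rightharpoonup b$. Passing to the limit along $\{n_k\}$ by (F3) yields

$$-\frac{\|b\|^2}{\alpha}\ge-\frac{\|b\|^2}{4\alpha}.$$

Hence $b=0$, that is, $q\in S$.

We finish with Opial's argument [9]. If $q$ and $q'$ are weak cluster points of $\{x_n\}$, then both lie in $S$. By Lemma 3.3, the sequence

$$2\langle x_n,q-q'\rangle=\|x_n-q'\|^2-\|x_n-q\|^2+\|q\|^2-\|q'\|^2$$

converges. Its limit equals both $2\langle q,q-q'\rangle$ and $2\langle q',q-q'\rangle$, so $q=q'$. By (F2), $\{x_n\}$ converges weakly to a point of $S$. ∎

**Remark 3.4.** The projection estimates in Lemma 3.3 are standard and also occur in [7]. The two proofs differ in three places.

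1. The identity (3.3) replaces the estimates (3.11)–(3.16) of [7]. Reading the residual off $z_n-x_n$ in this way is familiar from the hybrid method of Nakajo and Takahashi [16]. The replaced estimates are where [7] needs $\limsup r_n<2\alpha$.
2. The limit in (3.4) replaces (3.17)–(3.21) of [7], together with the step-size comparison lemma and the demiclosedness principle used there.
3. Neither the firm nonexpansiveness of the resolvent, nor the nonexpansiveness of $\Gamma_r$, nor the closedness and convexity of $S$ has to be established or quoted.

## 4. Examples

The following exact computations test the conditions of Theorem 3.1 and are not used in its proof. In both, $H=\mathbb R$, $U=I$ and $V=0$. Thus $\alpha=1$, $S=\{0\}$ and $\Gamma_rx=(1-r)x$.

**Example 4.1.** Let $\theta_n=0$ and $x_1\ne0$. By (3.2), $C_{n+1}$ consists of the points at least as close to $z_n$ as to $x_n$. Hence

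$$x_{n+1}=\frac{x_n+z_n}{2}=\Big(1-\frac{(1-\alpha_n)r_n}{2}\Big)x_n.$$

For $\alpha_n=0$ and the endpoint step size $r_n=2$, we get $x_2=0$, whereas the iterates of $\Gamma_2=-I$ oscillate.

If instead $(1-\alpha_n)r_n=2/(n+1)^2$, then

$$x_n=\frac{n+1}{2n}\,x_1\to\frac{x_1}{2}\notin S.$$

This happens for $r_n=1$ and $\alpha_n=1-2/(n+1)^2$, and also for $\alpha_n=0$ and $r_n=2/(n+1)^2$. So neither $\limsup\alpha_n<1$ nor $\liminf r_n>0$ can simply be omitted.

**Example 4.2.** Fix $r>2$, and let $r_n=r$, $\alpha_n=0$ and $\theta_n=\theta$, where $1+2\theta=2/(r-2)$. Suppose that $x_{n-1}=-x_n\ne0$. Then

$$y_n=\frac{2x_n}{r-2},\qquad z_n=(1-r)y_n,\qquad \frac{y_n+z_n}{2}=-x_n.$$

By (3.2), $C_{n+1}$ is the closed half-line with endpoint $-x_n$ that does not contain $y_n$. Since $x_n$ and $y_n$ have the same sign, $x_{n+1}=-x_n$. Starting from $x_0=1$ and $x_1=-1$, we obtain $x_n=(-1)^n$. Thus, when all bounded inertial parameters are allowed, the bound $2\alpha$ in condition (3) cannot be replaced by a larger constant.

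## 5. Conclusion

The weak convergence theorem of [7] follows from two applications of inequality (2.2) and basic facts about projections and weak limits. The same proof applies whenever $S\ne\emptyset$, the inertial parameters are bounded, $\alpha_n\in[0,1]$ with $\limsup\alpha_n<1$, and $r_n\in(0,2\alpha]$ with $\liminf r_n>0$. In this generality, the upper bound $2\alpha$ is sharp.

## References

Where an arXiv identifier is given, the statement numbers cited above refer to the arXiv version.

[1] G.J. Minty, Monotone (nonlinear) operators in Hilbert space, Duke Mathematical Journal 29 (1962) 341–346.

[2] P.L. Lions, B. Mercier, Splitting algorithms for the sum of two nonlinear operators, SIAM Journal on Numerical Analysis 16 (1979) 964–979.

[3] G.B. Passty, Ergodic convergence to a zero of the sum of monotone operators in Hilbert space, Journal of Mathematical Analysis and Applications 72 (1979) 383–390.

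[4] F. Alvarez, H. Attouch, An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping, Set-Valued Analysis 9 (2001) 3–11.

[5] D. Lorenz, T. Pock, An inertial forward-backward algorithm for monotone inclusions, Journal of Mathematical Imaging and Vision 51 (2015) 311–325.

[6] S.A. Khan, S. Suantai, W. Cholamjiak, Shrinking projection methods involving inertial forward–backward splitting methods for inclusion problems, Revista de la Real Academia de Ciencias Exactas, Físicas y Naturales, Serie A, Matemáticas 113 (2019) 645–656.

[7] K. Ungchittrakool, S. Plubtieng, H. Tansee, P. Thammasiri, An inertial forward-backward algorithm with moving point projection method for solving monotone inclusion problems, Bangmod International Journal of Mathematical and Computational Science 12 (2026) 1–20. https://doi.org/10.58715/bangmodjmcs.2026.12.1.

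[8] G. López, V. Martín-Márquez, F. Wang, H.K. Xu, Forward-backward splitting methods for accretive operators in Banach spaces, Abstract and Applied Analysis (2012), Article ID 109236.

[9] Z. Opial, Weak convergence of the sequence of successive approximations for nonexpansive mappings, Bulletin of the American Mathematical Society 73 (1967) 591–597.

[10] H.H. Bauschke, P.L. Combettes, A weak-to-strong convergence principle for Fejér-monotone methods in Hilbert spaces, Mathematics of Operations Research 26 (2001) 248–264.

[11] P.L. Combettes, The geometry of monotone operator splitting methods, Acta Numerica 33 (2024) 487–632. arXiv:2310.08443.

[12] M.N. Bùi, P.L. Combettes, Warped proximal iterations for monotone inclusions, Journal of Mathematical Analysis and Applications 491 (2020) 124315. arXiv:1908.07077.

[13] P. Giselsson, Nonlinear forward-backward splitting with projection correction, SIAM Journal on Optimization 31 (2021) 2199–2226. arXiv:1908.07449.

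[14] B.F. Svaiter, A class of Fejér convergent algorithms, approximate resolvents and the hybrid proximal-extragradient method, Journal of Optimization Theory and Applications 162 (2014) 133–153. arXiv:1204.1353.

[15] H.H. Bauschke, P.L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd ed., Springer, 2017.

[16] K. Nakajo, W. Takahashi, Strong convergence theorems for nonexpansive mappings and nonexpansive semigroups, Journal of Mathematical Analysis and Applications 279 (2003) 372–379.
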